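# Online Submodular Minimization in Polynomial Time: Gap-Dependent Lower Bounds for Minimum Cut from Noisy XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

For online submodular minimization with full information, Ito (2022) gave a polynomial-time algorithm with regret $O(n/\Delta+\sqrt{Cn/\Delta})$, where $n$ is the size of the ground set, $\Delta$ the suboptimality gap and $C$ the corruption level. The accompanying lower bound, $\Omega(1/\Delta+\sqrt{C/\Delta})$, does not depend on $n$. We show that, under the noisy XOR (sparse LPN) assumption, no polynomial-time algorithm improves either term of the upper bound by a factor $n^{\varepsilon}$. This holds for gaps $\Delta\le 1/(4n)$ and polynomially bounded horizons $T\ge n/\Delta^2+C/\Delta$, even when every cost is the cut function of an explicitly given directed graph. Without corruption, the same environments admit regret $n^{\varepsilon}/\Delta$ if computation is unrestricted. Stochastic minimum cut therefore has a conditional computational–statistical gap that is almost linear in $n$, although its empirical minimizer is a single maximum-flow computation.

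## 1. Introduction

In *online submodular minimization*, a player picks a set $X_t\subseteq[n]$ in each round $t$ and pays $f_t(X_t)$ for a submodular function $f_t:2^{[n]}\to[0,1]$. We study full information, where $f_t$ is revealed at the end of the round. The regret is

$$R_T=\max_{X\subseteq[n]}\mathbf E\left[\sum_{t=1}^T\big(f_t(X_t)-f_t(X)\big)\right].\tag{1}$$

The basic examples are cut functions of directed graphs. Up to an additive constant, these are the submodular polynomials of degree two. They arise, for instance, in pricing substitute goods (Ito & Fujimaki, 2016).

**Previous studies** The worst-case regret is $\Theta(\sqrt{nT})$, and it is attained in polynomial time (Hazan & Kale, 2012). Ito (2022) gave a polynomial-time algorithm that keeps this guarantee and has regret $O(n/\Delta)$ for i.i.d. costs with gap $\Delta$. Corruption of level $C$ adds $O(\sqrt{Cn/\Delta})$. The gap-dependent lower bounds in that paper come from two experts, and closing the difference is posed there as an open problem.

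**Motivations** The bound $n/\Delta$ is what one gets by treating the $2^n$ sets as unrelated experts. One might hope to do much better by using submodularity, especially for cut functions. The usual computational obstacles are absent for this class. A cut function is determined by $O(n^2)$ values, so nothing can be hidden behind an oracle. Any sum of cut functions can be minimized exactly, so offline optimization is easy. We show that an obstacle exists nevertheless.

**Contributions** Under the noisy XOR assumption (Assumption 3.1), for every $\varepsilon>0$ and all large $n$, every polynomial-time algorithm has an environment of graph cut functions on which

$$R_T\ \ge\ n^{-\varepsilon}\left(\frac n\Delta+\sqrt{\frac{Cn}{\Delta}}\right)$$

(Theorem 5.1). Table 1 gives the parameter range. The condition $\Delta\le1/(4n)$ is mild, since graph cut functions always have $\Delta\le 8/n$. For cut functions of directed hypergraphs, the theorem extends to $\Delta\le n^{-\varepsilon}$.

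*Table 1. Full-information regret for graph cut functions, where $1/\Delta\ge4n$ is an integer and $n/\Delta^2+C/\Delta\le T\le\mathrm{poly}(n)$.*

| Model | Upper bound, polynomial time (Ito, 2022) | Lower bound stated by Ito (2022) for submodular costs | Lower bound for polynomial time under Assumption 3.1 **[This work]** |
|---|---|---|---|
| Stochastic | $O(n/\Delta)$ | $\Omega(1/\Delta)$ | $n^{1-\varepsilon}/\Delta$ |
| With corruption | $O(n/\Delta+\sqrt{Cn/\Delta})$ | $\Omega(1/\Delta+\sqrt{C/\Delta})$ | $n^{-\varepsilon}(n/\Delta+\sqrt{Cn/\Delta})$ |

Under the same assumption and for the same gaps, finding the minimum cut of the mean graph in polynomial time requires more than $n^{1-\varepsilon}/\Delta^2$ samples (Corollary 5.5). Empirical minimization uses $O(n/\Delta^2)$. The obstacle is computational: an inefficient algorithm has regret at most $n^\varepsilon/\Delta$ on our uncorrupted environments (Proposition 5.6).

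The construction has to reconcile two requirements. To have a gap, every element must be held on its side of the cut with force $\Delta$. To be hard to learn, the unknown part of the mean must have total size only $n^{\varepsilon}\Delta$. We let a small *core* of elements hold all the others in place through arcs. Each remaining element represents a Boolean function of a secret, and the core elements represent its certificates.

The main step is to find weights that make the intended cut optimal but are uncorrelated with every small set of secret bits. Such weights exist by linear programming duality and a separation between certificate complexity and large-error polynomial approximation. We then match higher moments, so that the noisy costs can be generated from noisy parities.

## 2. Related Work

The closest work is Ito (2022), whose full-information lower bounds rest on Ito (2021). Sakaue & Yoshida (2026) give small-loss bounds in the random-order model and quote $O(n/\Delta)$ as the existing stochastic guarantee. We know of no earlier computational lower bound for gap-dependent regret with explicitly given cut functions.

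The hardness of sparse noisy linear equations goes back to Feige (2002) and Alekhnovich (2003); see Bangachev et al. (2024) for an overview. With $M$ variables and arity $k$, known polynomial-time algorithms need about $M^{k/2}$ equations, and sum-of-squares lower bounds support this threshold (Kothari et al., 2017). Błasiok et al. (2026) construct easy instances on particular expanders, whereas we use only random equations. Random constraint satisfaction has been used to study computational sample complexity for sparse halfspaces (Daniely et al., 2013) and tensor completion (Barak & Moitra, 2016). Unlike those problems, ours has an efficient exact empirical minimizer.

Several of our tools come from earlier work.

- The encoding of implications by arcs is Picard's (1976) reduction from closure problems to minimum cut.
- Aaronson et al. (2016) and Bun & Thaler (2017) showed that bounded-error approximate degree can far exceed certificate complexity. We need a version with exponentially small advantage, which we derive from a theorem of Sherstov (2022).
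- That derivation follows the decision-list arguments of Beigel (1994), Podolskii (2009) and Thaler (2016). It uses interpolation at squares, as in Špalek (2008).
- The analysis of planted distributions through their parities appears in Feldman et al. (2015).
- Moment matching is a standard method for lower bounds (Lepski et al., 1999). Diakonikolas et al. (2017) match moments by small contaminations.

## 3. Problem Setting

**Cut functions** Add a source and a sink to $[n]$, and let $X^+$ be $X$ together with the source. A directed hyperedge $(A,A')$ is *cut* by $X$ if $A\cap X^+\ne\emptyset$ and $A'\not\subseteq X^+$. A *hypergraph cut function* gives the total weight of the cut hyperedges, for nonnegative weights. Such a function is submodular. It is a *graph cut function* if every hyperedge is an arc, that is, $|A|=|A'|=1$.

After round $t$, the player receives the list of edges of $f_t$ with their rational weights. A *polynomial-time algorithm* may be randomized and runs in time polynomial in $n$, $T$ and the length of its input. It may be told $T$ and $\Delta$.

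**Stochastic model** The costs are independent draws from a distribution $\mathcal D$. Their mean $\bar f$ has a unique minimizer $X^*$, and the gap is $\Delta=\min_{X\ne X^*}(\bar f(X)-\bar f(X^*))$.

For graph cut functions with values in $[0,1]$, we have $\Delta\le8/n$. Indeed, a uniformly random set cuts each cuttable arc with probability at least $1/4$, so these arcs have total mean weight at most $4$. Each element must be incident to weight at least $\Delta$.

**Stochastic model with adversarial corruptions** Each draw $f'_t\sim\mathcal D$ is replaced by a cost $f_t$, and regret is measured with $f_t$. The gap is that of $\mathcal D$. Following Ito (2022), the corruption level is $\sum_t\max_X|\mathbf E[f_t(X)-f'_t(X)]|$. In our environments, the pairs $(f'_t,f_t)$ are independent across rounds and do not depend on the player.

**Hardness assumption** A *$k$-XOR sample* for a secret $z\in\{\pm1\}^M$ is a pair $(A,\ \xi\prod_{i\in A}z_i)$. Here $A$ is a uniformly random $k$-subset of $[M]$, and $\xi$ is an independent sign with mean $\rho$.

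**Assumption 3.1** (Noisy XOR). *There are constants $\alpha\in(0,1/2)$, $\rho\in(0,1)\cap\mathbb Q$ and $k_0\in\mathbb N$ such that the following holds for each fixed $k\ge k_0$. Given $\lfloor M^{\alpha k}\rfloor$ independent $k$-XOR samples for a uniformly random $z$, every polynomial-size circuit family outputs $z$ with probability $o(1)$ as $M\to\infty$.*

The usual conjecture asserts this for every $\alpha<1/2$. We need only one positive $\alpha$, and only the search version.

## 4. Proposed Construction

### 4.1. Preliminary

**Certificates** The *certificate complexity* of $P\subseteq\{\pm1\}^r$ is the least $c$ such that every point lies in a subcube of codimension at most $c$ contained in $P$ or in its complement $\overline P$. We identify sets with their indicator functions. We write $\chi_I(y)=\prod_{i\in I}y_i$ and $\hat w(I)=\mathbf E_y[w(y)\chi_I(y)]$, and $\|h\|_\infty$ for the maximum of $|h|$ on the cube.

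**Lemma 4.1.** *For every integer $K\ge1$, there are an integer $c$ and a Boolean function $F$ of certificate complexity at most $c-1$ with the following property. Every polynomial $h$ of degree at most $Kc$ with $h\ge1$ on $F^{-1}(1)$ and $h\le0$ on $F^{-1}(0)$ has $\|h\|_\infty>2^c$.*

**Moment matching** The next lemma perturbs a vector so that its low moments depend on it only affinely.

**Lemma 4.2.** *Let $V\subset\mathbb Q^L$ be finite, $J\ge2$ an integer and $\eta>0$. There are a finite set $\Omega\subset\mathbb Q^L$ and distributions $\Gamma_v$ on $\Omega$, for $v\in V$, with rational probabilities, such that:*

1. *$\mathbf E_{W\sim\Gamma_v}\|W-v\|_1\le\eta$.*
2. *For each monomial $p$ of degree at most $J$, the map $v\mapsto\mathbf E_{W\sim\Gamma_v}p(W)$ is the restriction of an affine function.*

Proofs not given in the text are in Appendix A.

### 4.2. A gadget of constant size

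Fix $K$ and take $F$ and $c$ from Lemma 4.1. Let $r-1$ be the number of variables of $F$, and put $d=Kc$. Applying the lemma to $h=F$ shows that $\deg F>d$. In particular, $r>d$.

Let $\mathcal F$ be the family of all nonempty proper subsets of $\{\pm1\}^r$ of certificate complexity at most $c$. Let $\mathcal U\subset\mathcal F$ be the family of subcubes of codimension between $1$ and $c$. For $P,P'\in\mathcal F$, draw an arc

$$P\to P'\quad\text{if } P\subsetneq P' \text{ and at least one of } P,\ \overline{P'} \text{ lies in }\mathcal U .$$

A subfamily $Y\subseteq\mathcal F$ is *closed* if no arc leaves it. For each point $y$, the family $S_y=\{P\in\mathcal F:y\in P\}$ is closed. For $x\in\mathbb R^{\mathcal F}$, write $x[Y]=\sum_{P\in Y}x_P$.

**Proposition 4.3.** *There is a map $w:\{\pm1\}^r\to\mathbb Q^{\mathcal F}$ such that $\hat w(I)=0$ for $1\le|I|\le d$, and*

$$w(y)[Y]\ \ge\ w(y)[S_y]+1\qquad\text{for all } y \text{ and all closed } Y\ne S_y.\tag{2}$$

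Thus the weights $w(y)$ determine $y$ through a minimum cut, yet their mean does not change when we condition on any $d$ bits of $y$.

*Proof.* Let $\mathcal Q$ be the cone of real arrays $(q_P(y))_{P,y}$ satisfying:

- (a) $q_P(y)\ge0$ for $y\in P$, and $q_P(y)\le0$ for $y\notin P$.
- (b) $q_P(y)\ge q_{P'}(y)$ whenever $P\to P'$ and either $y\in P$ or $y\notin P'$.

Let $\mathcal V$ be the space of arrays in which every $q_P$ has mean zero and degree at most $d$. We claim that $\mathcal Q\cap\mathcal V=\{0\}$.

Suppose that $q\ne0$ lies in the intersection. Both $\mathcal Q$ and $\mathcal V$ are invariant under permutations and sign changes of the coordinates, acting jointly on $P$ and $y$. By (a), $\|q\|_1$ is linear on $\mathcal Q$. We may therefore average over these symmetries and assume that $q$ is invariant and nonzero.

By invariance and the mean-zero condition, there is $\beta\ge0$ such that, for every half-cube $H$, $q_H=\beta$ on $H$ and $q_H=-\beta$ off $H$.

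Let $U\in\mathcal U$ and $y\notin U$. Some half-cube $H\supseteq U$ misses $y$. Applying (b) to $U\subseteq H$ and to $\overline H\subseteq\overline U$ gives $q_U(y)\ge-\beta$ and $q_{\overline U}(y)\le\beta$. Both $q_U$ and $q_{\overline U}$ have mean zero, and by invariance both are constant on $U$. Since $U$ has measure at least $2^{-c}$,

$$q_U\le2^c\beta\quad\text{and}\quad q_{\overline U}\ge-2^c\beta\qquad\text{on }U.$$

Now take any $P\in\mathcal F$ and any $y$, and let $U\in\mathcal U$ be a certificate containing $y$. If $y\in P$, then $U\subseteq P$ and $0\le q_P(y)\le q_U(y)$. Otherwise $P\subseteq\overline U$ and $0\ge q_P(y)\ge q_{\overline U}(y)$. So every entry of $q$ has absolute value at most $2^c\beta$, and hence $\beta>0$.

The set

$$P^*=\{y:\ y_r=1,\ F(y_1,\dots,y_{r-1})=1\}$$

belongs to $\mathcal F$ and has an arc to the half-cube $\{y_r=1\}$. By (b), $q_{P^*}\ge\beta$ on $P^*$. The polynomial $h=q_{P^*}(\cdot,1)/\beta$ therefore has degree at most $d$, is at least $1$ on $F^{-1}(1)$, is at most $0$ on $F^{-1}(0)$, and has $\|h\|_\infty\le2^c$. This contradicts Lemma 4.1 and proves the claim.

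The rational polytope $\{q\in\mathcal Q:\|q\|_1=1\}$ is thus disjoint from the rational subspace $\mathcal V$. By separation, there is a rational $w\in\mathcal V^\perp$ with $\langle w,q\rangle\le-\|q\|_1$ on $\mathcal Q$. Membership in $\mathcal V^\perp$ is the required Fourier condition.

Finally, given $y$ and a closed $Y$, put $q_P(y)=\mathbf 1[y\in P]-\mathbf 1[P\in Y]$, and let $q$ vanish at all other points. This array lies in $\mathcal Q$, so $w(y)[S_y]-w(y)[Y]\le-|Y\triangle S_y|$. This gives (2). □

### 4.3. The environment

**Constants** Fix $\varepsilon\in(0,1]$. Put $\theta=\lceil4/\alpha\rceil$ and $K_1=\max\{\theta,k_0\}$. Build the gadget with $K=\theta K_1\lceil7/\varepsilon\rceil$, and set

$$J=c\lceil7/\varepsilon\rceil,\qquad k=K_1J,\qquad L=|\mathcal F|.$$

Then $d=\theta k$, $k\ge k_0$ and $J\le\alpha k/4$.

Let $\mathcal I=\{I\subseteq[r]:|I|>d\}$. For $I\in\mathcal I$ and $b=\pm1$, define

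$$v(I,b)=\hat w(\emptyset)+b\,|\mathcal I|\,\rho^{-\lceil|I|/k\rceil}\,\hat w(I).\tag{3}$$

Apply Lemma 4.2 with $\eta=1/(4L)$ to the set of all vectors $w(y)$ and $v(I,b)$. Let $D\ge1$ be an integer that bounds $\|W\|_1$ on $\Omega$. None of these objects depends on $n$, and asymptotic notation below may hide them.

For large $n$, put

$$N=\lfloor n^{1/(J+c+1)}\rfloor,\qquad m=N^J,\qquad \gamma_0=16L^2DN^c\Delta .\tag{4}$$

Then $m=\Theta(n/N^{c+1})$ and $N^{3c+4}\le n^\varepsilon$.

**Random instance** Draw a uniform secret $z\in\{\pm1\}^{[r]\times[N]}$. Independently for each $e\in[m]$, draw a uniform $a_e\in[N]^r$, put $y_e=(z_{i,a_{e,i}})_{i\in[r]}$, and draw $W_e\sim\Gamma_{w(y_e)}$. We call $(z,a,W)$ an *instance*.

**Ground set** We glue together $m$ copies of the gadget. Call $P\in\mathcal F$ a *core type* if $P$ or $\overline P$ lies in $\mathcal U$. Such a $P$ depends on a set $I(P)$ of at most $c$ coordinates. The ground set consists of:

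- a *core element* $(P,u)$ for each core type $P$ and each $u\in[N]^{I(P)}$;
- an element $(P,e)$ for each other $P\in\mathcal F$ and each $e\in[m]$;
- *padding elements* that bring the total to $n$.

The first two groups have at most $Lm<n$ elements. The representative of $P$ in copy $e$, written $\langle P,e\rangle$, is $(P,a_e|_{I(P)})$ for a core type and $(P,e)$ otherwise. Put $\pi_e(X)=\{P:\langle P,e\rangle\in X\}$.

The *planted set* $X^z$ contains $(P,u)$ when the bits $(z_{i,u_i})_{i\in I(P)}$ satisfy $P$, and contains $(P,e)$ when $y_e\in P$. It contains no padding. Thus $\pi_e(X^z)=S_{y_e}$. The secret $z$ can be read from the half-cube elements of $X^z$.

**Penalties** Draw an arc $\langle P,e\rangle\to\langle P',e\rangle$ for every copy $e$ and every gadget arc $P\to P'$.

In the *graph version*, $\mathrm{Pen}(X)$ counts the arcs leaving $X$, and $\mathrm{Pad}(X)$ counts the padding elements in $X$.

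In the *hypergraph version*, we merge the arcs leaving each core element of type $U\in\mathcal U$ into one hyperedge. We likewise merge the arcs entering each core element of type $\overline U$. Then $\mathrm{Pen}(X)$ counts the cut hyperedges, and $\mathrm{Pad}(X)$ is the indicator that $X$ contains any padding.

In both versions, $\mathrm{Pen}(X)=0$ exactly when every $\pi_e(X)$ is closed.

**Costs** For $0<\gamma\le\gamma_0$, a draw from $\mathcal D_\gamma$ is produced as follows. Pick $(e,P)\in[m]\times\mathcal F$ uniformly, pick a sign $\sigma$ with mean $\gamma W_{e,P}/D$, and output

$$f(X)=\frac14+\frac\sigma4\,\mathbf 1[\langle P,e\rangle\in X]+\gamma_0\,\mathrm{Pen}(X)+\Delta\,\mathrm{Pad}(X).\tag{5}$$

The first two terms and the padding term are realized by edges at the source and the sink, so $f$ is a cut function of the stated kind.

In the graph version with $\Delta\le1/(4n)$, we have $\gamma_0\mathrm{Pen}\le\gamma_0mL^2=O(1/N)$. In the hypergraph version with $\Delta\le n^{-\varepsilon}$, we have $\gamma_0\mathrm{Pen}\le2\gamma_0LN^c=O(1/N)$. In both cases, for large $n$, $\Delta\,\mathrm{Pad}\le1/4$ and $\gamma_0\le1$. Hence $\sigma$ is well defined and $f$ takes values in $[0,1]$.

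The mean of $\mathcal D_\gamma$ is

$$\bar f_\gamma=\frac14+\frac\gamma4\,\ell+\gamma_0\mathrm{Pen}+\Delta\,\mathrm{Pad},\qquad \ell(X)=\frac1{mLD}\sum_{e=1}^m W_e[\pi_e(X)]\in[-1,1].\tag{6}$$

Call an instance *good* if $\bar f_{\gamma_0}$ has gap exactly $\Delta$ and

$$\bar f_\gamma(X)-\bar f_\gamma(X^z)\ \ge\ \Delta\gamma/\gamma_0\qquad\text{for all }X\ne X^z\text{ and }0<\gamma\le\gamma_0.\tag{7}$$

**Lemma 4.4.** *A random instance is good with probability $1-o(1)$.*

## 5. Lower Bounds

**Theorem 5.1.** *Suppose that Assumption 3.1 holds. Fix $\varepsilon\in(0,1]$, $B\ge1$ and a polynomial-time algorithm. Let $n$ be sufficiently large. Let $1/\Delta\ge4n$ be an integer, let $C\ge0$, and let*

$$n/\Delta^2+C/\Delta\ \le\ T\ \le\ n^B.$$

*Then there is an environment of $[0,1]$-valued graph cut functions, with gap $\Delta$ and corruption level at most $C$, on which*

$$R_T\ \ge\ n^{-\varepsilon}\left(\frac n\Delta+\sqrt{\frac{Cn}\Delta}\right).$$

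*For $C=0$, the environment is i.i.d. For hypergraph cut functions, the same holds with $1/\Delta\ge n^\varepsilon$ in place of $1/\Delta\ge 4n$.*

The proof generates the costs from XOR samples. We use $M=rN+k$ variables, namely the bits of $z$ and $k$ auxiliary bits.

**Lemma 5.2.** *There is a randomized polynomial-time procedure that turns $\lfloor M^{\alpha k}\rfloor$ $k$-XOR samples into pairs $(a_e,W'_e)\in[N]^r\times\Omega$ for $e\in[m]$. For every $z$, if the auxiliary bits all equal $+1$, its output is within total variation $o(1)$ of a law under which:*

- *the pairs are independent and each $a_e$ is uniform;*
- *given $a_e$, the moments of $W'_e$ of degree at most $J$ equal those of $\Gamma_{w(y_e)}$.*

The weights $W'$ need not make $X^z$ optimal. The next lemma shows that the player cannot notice this within the relevant horizon.

**Lemma 5.3.** *Suppose that $\gamma^2T_0\le m/N^2$. Consider the joint law of $z$, $a$ and $T_0$ draws from $\mathcal D_\gamma$. Replacing $W$ by weights $W'$ with the two properties in Lemma 5.2 changes this law by at most $1/N$ in total variation.*

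**Proposition 5.4.** *Suppose that Assumption 3.1 holds. Let $1/\Delta$, $j$ and $T_0$ be polynomially bounded positive integers depending on $n$, with $\Delta$ in the range of Section 4.3. Let $\gamma=\gamma_0/j$ satisfy $\gamma^2T_0\le m/N^2$. Given $T_0$ draws from $\mathcal D_\gamma$ for a random instance, every randomized polynomial-size circuit family outputs $X^z$ with probability $o(1)$.*

*Proof.* Suppose that the success probability is at least $\delta>0$ for infinitely many $n$. Given XOR samples, compute $(a,W')$ by Lemma 5.2 and generate $T_0$ costs by (5) with $W'$ in place of $W$. This does not require $z$. Run the circuit, read a secret from its output, and set the auxiliary bits to $+1$.

The auxiliary bits are indeed all $+1$ with probability $2^{-k}$, independently of $z$. By Lemmas 5.2 and 5.3, we recover the whole secret with probability at least $2^{-k}(\delta-o(1))$.

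The reduction has size polynomial in $M$, because $n=M^{O(1)}$ and the parameters can be hardwired. Rational probabilities can be sampled with exponentially small error, and the random bits can then be fixed by averaging. Since $k$ is constant, this contradicts Assumption 3.1. □

*Proof of Theorem 5.1.* Put

$$T_1=\left\lfloor\frac m{N^2\gamma_0^2}\right\rfloor,\qquad j=\max\left\{1,\left\lfloor\sqrt{\frac C{\gamma_0T_1}}\right\rfloor\right\},\qquad T_0=j^2T_1,\qquad\gamma=\frac{\gamma_0}j .$$

Then $\gamma^2T_0\le m/N^2$. Since $\gamma_0\ge\Delta$, we also have $T_0\le\max\{T_1,C/\gamma_0\}\le T$.

For a good instance, draw $f'_t\sim\mathcal D_{\gamma_0}$. In each of the first $T_0$ rounds, the adversary replaces $\sigma$ by a fresh uniform sign with probability $1-1/j$, so that $f_t\sim\mathcal D_\gamma$. Later rounds are left unchanged. If $j=1$, there is no corruption. Otherwise, by (6), the corruption level is at most $\gamma_0T_0\le C$.

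By (7), $X^z$ minimizes the mean cost in every round, and

$$R_T\ \ge\ \frac\Delta j\sum_{t=1}^{T_0}\Pr[X_t\ne X^z].\tag{8}$$

Run the algorithm on $T_0$ draws and output its action in a uniformly random one of these rounds. By Proposition 5.4, this finds $X^z$ with probability $o(1)$ over a random instance. The bound is uniform over admissible $(\Delta,C,T)$, since the proposition applies to every sequence of such parameters. By Lemma 4.4, for large $n$ there is therefore a good instance on which the probability is at most $1/2$. On that instance, (8) gives

$$R_T\ \ge\ \frac{\Delta jT_1}2\ \ge\ \frac14\max\left\{\Delta T_1,\ \Delta\sqrt{\frac{CT_1}{\gamma_0}}\right\}.$$

From (4),

$$T_1=\Theta\!\left(\frac n{N^{3c+3}\Delta^2}\right),\qquad\gamma_0=\Theta(N^c\Delta).\tag{9}$$

Hence $R_T=\Omega\big(N^{-(3c+3)}(n/\Delta+\sqrt{Cn/\Delta})\big)$. The theorem follows because $N^{3c+4}\le n^\varepsilon$ and $N\to\infty$. □

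**Corollary 5.5.** *Suppose that Assumption 3.1 holds. Fix $\varepsilon\in(0,1]$, $B\ge1$ and a polynomial-time estimator. For all large $n$ and every integer $1/\Delta\in[4n,n^B]$, there is a distribution of $[0,1]$-valued graph cut functions with gap $\Delta$ on which the estimator, given $\lfloor n^{1-\varepsilon}/\Delta^2\rfloor$ samples, finds the minimizer of the mean with probability below $1/2$.*

*Proof.* By (9), the number of samples is at most $T_1$. Apply Proposition 5.4 with $j=1$, together with Lemma 4.4. □

For comparison, Hoeffding's inequality and a union bound over the $2^n$ sets show that empirical minimization succeeds with $O(n/\Delta^2)$ samples.

**Proposition 5.6.** *For the construction with parameter $\varepsilon$, there is an algorithm with unrestricted running time such that, for all large $n$ and every good instance, $R_T\le n^\varepsilon/\Delta$ on $\mathcal D_{\gamma_0}$ for all $T$.*

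*Proof.* The set $P^*$ is not a core type, because its indicator has degree greater than $c$. For each $i$, some symmetric image $P$ of $P^*$ has an arc to $\{y_i=1\}$. The corresponding arc out of $(P,e)$ reveals $a_{e,i}$. So the first cost reveals $a$, in both versions.

From round two onward, use the $2^{rN}$ possible planted sets as experts. The best one has gap at least $\Delta$. For i.i.d. losses in $[0,1]$, Hedge with a decreasing learning rate has regret $O(\log(\text{number of experts})/\Delta)$ (Mourtada & Gaïffas, 2019). This gives $R_T=O(N/\Delta)\le n^\varepsilon/\Delta$. □

## 6. Conclusions and Open Questions

Under the noisy XOR assumption, and in the parameter range of Theorem 5.1, both terms of the full-information bound of Ito (2022) have the optimal exponent of $n$ among polynomial-time algorithms. This is already true for minimum cut.

The result is conditional and asymptotic. The gadget is very large, so the theorem says nothing about moderate $n$. It remains open whether the loss $n^{\varepsilon}$ can be made polylogarithmic. Our construction also relies on directed arcs and on elements of high degree, and we do not know whether the lower bound holds for planar or bounded-degree graphs.

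## A. Omitted Proofs

### A.1. Proof of Lemma 4.1

Notation in this subsection is local. We use $\{0,1\}$-valued variables, which affects neither degrees nor certificates. We rely on the following result.

**Theorem A.1** (Sherstov, 2022, Theorem 1.2 of the full version). *For all constants $\delta>0$ and $b\ge1$, there are functions $\varphi:\{0,1\}^\nu\to\{0,1\}$, computable by DNF formulas of constant width, such that every polynomial approximating $\varphi$ pointwise within $1/2-\nu^{-b}$ has degree $\Omega(\nu^{1-\delta})$.*

Take $\delta=0.04$ and $b=5$, and let $\nu$ be large. Put

$$d_0=\lceil\nu^{0.95}\rceil,\qquad u=\nu^{-1/10},\qquad t=\lfloor1/u\rfloor,\qquad\zeta=\nu^{-4}.$$

Call a polynomial *low-degree* if its degree is less than $td_0$.

By linear programming duality, there is $\psi$ with $\|\psi\|_1=1$ and $\langle\psi,\varphi\rangle>1/2-\nu^{-5}$ that annihilates all polynomials of degree below $d_0$. Since $\psi$ annihilates constants, $2\psi=\mu_+-\mu_-$ for two probability measures. Both $\mu_+(\varphi=0)$ and $\mu_-(\varphi=1)$ are at most $2\nu^{-5}$.

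Let $\lambda$ be $\mu_+$ conditioned on $\varphi=1$, and let $\lambda_0$ be $\mu_-$ conditioned on $\varphi=0$. Define the signed measure $\lambda'=\lambda-\mu_++\mu_-$. Then $\lambda'-\lambda$ annihilates polynomials of degree below $d_0$, and

$$\|\lambda'-\lambda_0\|_1\le8\nu^{-5}\le\zeta .$$

**Step 1: reduction to one variable.** For $M\le\nu^2$, let $G_M$ be the AND of $M$ copies of $\varphi$ on disjoint blocks. For a low-degree polynomial $h$ on these blocks, consider

$$s\in\{0,1\}^M\ \longmapsto\ \Big\langle h,\ \bigotimes_{i=1}^M\big(\lambda+s_i(\lambda'-\lambda)\big)\Big\rangle .$$

A product containing $t$ or more factors $\lambda'-\lambda$ annihilates $h$, so this function has degree less than $t$ in $s$. By symmetrization (Minsky & Papert, 1969), its average over $|s|=j$ is a univariate polynomial $H(j)$ of degree less than $t$. We have $H(0)=\mathbf E_{\lambda^{\otimes M}}h$.

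For $|s|=j$, the product measure has $\ell_1$-norm at most $(1+\zeta)^M\le2$. Its restriction to $G_M^{-1}(1)$ has norm at most $\zeta^j$. Therefore, for $j=0,\dots,M$,

$$|H(j)|\le2\|h\|_\infty,\qquad |H(j)|\le2\max_{G_M^{-1}(0)}|h|+\zeta^j\|h\|_\infty.\tag{10}$$

For $|s|=1$, the product measure is within $\zeta$ in $\ell_1$ of a probability measure on $G_M^{-1}(0)$. Hence

$$h\le0\text{ on }G_M^{-1}(0)\quad\Longrightarrow\quad H(1)\le\zeta\|h\|_\infty.\tag{11}$$

Say that $h$ is *consistent* with a Boolean function $F$ if $h\ge0$ on $F^{-1}(1)$ and $h\le0$ on $F^{-1}(0)$. Say that $F$ has *level* $\kappa$ if there is a distribution $\mu$ on $F^{-1}(1)$ such that $\mathbf E_\mu h\le u^\kappa\|h\|_\infty$ for every consistent low-degree $h$.

**Step 2: $G_\nu$ has level $7$.** Take $\mu=\lambda^{\otimes\nu}$ and a consistent low-degree $h$ with $\|h\|_\infty=1$. Let $A=\max_{[0,\nu]}|H|$. Markov's inequality for polynomials gives

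$$|H'|\le2t^2A/\nu\le2u^8A\qquad\text{on }[0,\nu].$$

Every point of this interval is within $1/2$ of an integer, so (10) gives $A\le2+u^8A$, and thus $A\le4$. By (11),

$$\mathbf E_\mu h=H(0)\le\zeta+8u^8\le u^7 .$$

**Step 3: amplification.** Suppose that $F$ has integer level $\kappa\in[7,\nu\log\nu)$, with distribution $\mu$. Put $M=\kappa+t^2$. On disjoint sets of variables, define

$$F'(x,y,y')=\begin{cases}F(y)&\text{if }G_M(x)=1,\\ F(y')&\text{if }G_M(x)=0.\end{cases}$$

We show that $F'$ has level $\kappa+\lceil\kappa/2\rceil$, with $\mu'=\lambda^{\otimes M}\otimes\mu\otimes\mu$.

Let $h$ be low-degree and consistent with $F'$, with $\|h\|_\infty=1$. Define

$$h_y(x)=\mathbf E_{y'\sim\mu}\,h(x,y,y'),\qquad g(y)=\mathbf E_{x\sim\lambda^{\otimes M}}\,h_y(x).$$

Since $\lambda^{\otimes M}$ is supported on $G_M^{-1}(1)$, the low-degree polynomial $g$ is consistent with $F$. Therefore

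$$\mathbf E_{\mu'}h=\mathbf E_\mu g\le u^\kappa\|g\|_\infty.\tag{12}$$

Fix any $y$. If $G_M(x)=0$, then $h(x,y,\cdot)$ is consistent with $F$, so $0\le h_y(x)\le u^\kappa$. Let $H$ be the univariate polynomial associated with $h_y$ in Step 1. Then $H(0)=g(y)$, and (10) gives $|H(j)|\le3u^\kappa$ for integers $\kappa\le j\le M$.

Interpolate $H$ at the $t$ nodes $\kappa+i^2$, $i\in[t]$. The Lagrange coefficient of node $i$ in $H(0)$ has absolute value

$$\prod_{l\ne i}\frac{\kappa+l^2}{|l^2-i^2|}=\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\prod_{l\ne i}\Big(1+\frac\kappa{l^2}\Big)\le2e^{2\kappa}.$$

Hence

$$|g(y)|\le6te^{2\kappa}u^\kappa\le e^{3\kappa}u^{\kappa-1}\le u^{\lceil\kappa/2\rceil}.$$

The last step uses $\kappa-1-\lceil\kappa/2\rceil\ge\kappa/4$ and $u\le e^{-12}$. Together with (12), this gives the claimed level.

**Step 4: conclusion.** Start from $G_\nu$ and repeat Step 3 until the level first reaches $\nu\log\nu$. Call the result $F$. The levels grow geometrically, so there are $O(\log\nu)$ steps and the levels sum to $O(\nu\log\nu)$.

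A $1$-input of $G_M$ is certified by $O(M)$ bits, using one DNF term per block. A $0$-input is certified by the $\nu$ bits of one block. Thus $G_\nu$ has certificate complexity $O(\nu)$, and a step at level $\kappa$ adds $O(\kappa+\nu)$. So $F$ has certificate complexity at most $c-1$ for some $c=O(\nu\log\nu)$.

For large $\nu$, we have $Kc<td_0=\Theta(\nu^{1.05})$. Any $h$ as in the lemma is then low-degree and consistent with $F$, and $\mathbf E_\mu h\ge1$. Therefore

$$\|h\|_\infty\ge\nu^{(\nu\log\nu)/10}>2^c .\qquad\square$$

### A.2. Proof of Lemma 4.2

Let $G=\{0,\dots,J\}^L$. For a large integer $s$, put $\tau=s^{-3}$ and $\Lambda=s^2$.

The monomials of degree at most $J$ are linearly independent on $G$. Fix a rational right inverse of the map that sends a signed measure on $G$ to these moments. For each $v\in V$, it yields a signed measure $u_v$ with

$$\langle u_v,p\rangle=\begin{cases}0&\text{if }\deg p\le1,\\[2pt] -\dfrac{(1-\tau)\,p(v)}{\tau\Lambda^{\deg p}}&\text{if }2\le\deg p\le J.\end{cases}$$

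The right-hand sides are $O(1/s)$, so $\|u_v\|_\infty=O(1/s)$. For large $s$, $\mathrm{Unif}(G)+u_v$ is therefore a probability distribution.

Let $\Gamma_v$ output $v$ with probability $1-\tau$. Otherwise it outputs $\Lambda g$, where $g\sim\mathrm{Unif}(G)+u_v$. Take $\Omega=V\cup\Lambda G$.

The mean of $\Gamma_v$ is $(1-\tau)v$ plus a fixed vector. For $2\le\deg p\le J$, its moment is $\tau\Lambda^{\deg p}\,\mathbf E_{\mathrm{Unif}(G)}p$, which does not depend on $v$. Finally, $\mathbf E\|W-v\|_1=O(\tau\Lambda)=O(1/s)$, which is at most $\eta$ for large $s$. □

### A.3. Proof of Lemma 4.4

For a core element $v=(P,u)$, let $E(v)=\{e:\langle P,e\rangle=v\}$. Put $\delta_e=\|W_e-w(y_e)\|_1$. Given $z$, the two sums

$$\sum_e\mathbf 1[e\in E(v)]\qquad\text{and}\qquad\sum_e\mathbf 1[e\in E(v)]\Big(\frac1{2L}-\delta_e\Big)$$

each have independent terms bounded by a constant. Their means are at least $mN^{-c}$ and $mN^{-c}/(4L)$, respectively.

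Apply Hoeffding's inequality and a union bound over the at most $LN^c$ core elements. Since $J\ge2c+1$, with probability $1-O(N^c)e^{-\Omega(N)}$ every core element satisfies

$$|E(v)|\ge\frac m{2N^c},\qquad\sum_{e\in E(v)}\delta_e\le\frac{|E(v)|}{2L}.\tag{13}$$

We show that (13) makes the instance good. Let $X\ne X^z$.

**Case 1: $\mathrm{Pen}(X)\ge1$.** By (6), the excess cost of $X$ is at least $\gamma_0-\gamma/2\ge\Delta$.

**Case 2: $X$ differs from $X^z$ only on padding.** The excess cost is at least $\Delta$, with equality when $X$ has exactly one padding element.

**Case 3: $\mathrm{Pen}(X)=0$ and $X$ differs from $X^z$ outside the padding.** Let $Z$ be the set of core elements in $X\triangle X^z$, and put $E'=\bigcup_{v\in Z}E(v)$.

We first show that $\pi_e(X)=S_{y_e}$ for $e\notin E'$. The two families agree on core types. For any other $P$, take a certificate $U\in\mathcal U$ containing $y_e$.

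- If $y_e\in P$, then $U\to P$ and $U\in\pi_e(X)$. Closedness gives $P\in\pi_e(X)$.
- If $y_e\notin P$, then $P\to\overline U$ and $\overline U\notin\pi_e(X)$. Closedness gives $P\notin\pi_e(X)$.

In particular $Z\neq\emptyset$, since otherwise $X$ would agree with $X^z$ outside the padding.

For $e\in E'$, the family $\pi_e(X)$ is closed and differs from $S_{y_e}$. By (2),

$$W_e[\pi_e(X)]-W_e[S_{y_e}]\ge1-\delta_e.$$

Put $\Sigma=\sum_{v\in Z}|E(v)|$. Each copy contains at most $L$ core elements, so $|E'|\ge\Sigma/L$. By (13),

$$mLD\,\big(\ell(X)-\ell(X^z)\big)\ \ge\ |E'|-\sum_{e\in E'}\delta_e\ \ge\ \frac\Sigma L-\frac\Sigma{2L}\ \ge\ \frac m{4LN^c}.$$

The excess cost is therefore at least $\gamma/(16L^2DN^c)=\Delta\gamma/\gamma_0$.

The three cases prove (7). Together with the equality in Case 2, they show that $\bar f_{\gamma_0}$ has gap exactly $\Delta$. □

### A.4. Proof of Lemma 5.2

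First suppose that the stream of XOR samples is infinite. Call $\{i\}\times[N]$ the $i$-th block of variables. For each $e\in[m]$, do the following.

1. Draw $I_e\in\mathcal I$ uniformly. Split it into $p=\lceil|I_e|/k\rceil$ parts whose sizes differ by at most one.
2. For each part $I'$, read fresh samples until one has exactly one variable in each block $i\in I'$ and has the first $k-|I'|$ auxiliary bits as its remaining variables. Let $(a_{e,i})_{i\in I'}$ be its indices in these blocks.
3. Draw $a_{e,i}$ uniformly for $i\notin I_e$. Let $b_e$ be the product of the $p$ accepted labels.
4. Draw $W'_e\sim\Gamma_{v(I_e,b_e)}$.

Acceptance does not depend on the labels or on the indices within blocks. Hence, given $z$, the copies are independent, and $a_e$ is uniform and independent of $I_e$. When the auxiliary bits equal $+1$,

$$\mathbf E[b_e\mid z,a_e,I_e]=\rho^{\lceil|I_e|/k\rceil}\chi_{I_e}(y_e).$$

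By (3) and Proposition 4.3,

$$\mathbf E[v(I_e,b_e)\mid z,a_e]=\hat w(\emptyset)+\sum_{I\in\mathcal I}\hat w(I)\chi_I(y_e)=w(y_e).$$

The moments of $\Gamma_v$ of degree at most $J$ are affine in $v$. So the conditional moments of $W'_e$ equal those of $\Gamma_{w(y_e)}$.

It remains to count the samples. Since $|I_e|>\theta k$, we have $p>\theta\ge4/\alpha$. Also $k-k/p<|I_e|/p\le k$. Every part therefore satisfies

$$k-\alpha k/4-1\le|I'|\le k.$$

A sample is accepted with probability $N^{|I'|}/\binom Mk=\Omega(N^{-\alpha k/4-1})$. There are at most $rm$ parts in total, and $J\le\alpha k/4$. The expected number of samples read is thus $O(N^{\alpha k/2+1})$. This is $o(M^{\alpha k})$, because $\alpha k\ge4J>2$. By Markov's inequality, stopping after $\lfloor M^{\alpha k}\rfloor$ samples changes the output with probability $o(1)$, uniformly in $z$. □

### A.5. Proof of Lemma 5.3

Condition on $z$, $a$ and the sequence $(e_t,P_t)_{t\le T_0}$, which have the same law in both experiments. The signs that belong to different copies are then independent.

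Fix a copy $e$, and let $\mathcal T_e=\{t:e_t=e\}$. With respect to the uniform measure, the signs $(\sigma_t)_{t\in\mathcal T_e}$ have density

$$\mathbf E\prod_{t\in\mathcal T_e}\Big(1+\sigma_t\frac{\gamma W_{e,P_t}}D\Big)=\sum_{A\subseteq\mathcal T_e}\gamma^{|A|}\,\mathbf E\Big[\prod_{t\in A}\frac{W_{e,P_t}}D\Big]\prod_{t\in A}\sigma_t .$$

Replacing $W_e$ by $W'_e$ leaves the coefficients with $|A|\le J$ unchanged. It changes every other coefficient by at most $2\gamma^{|A|}$. By Cauchy–Schwarz and Parseval, the total variation distance for this copy is at most

$$\Big(\sum_{i>J}\binom{|\mathcal T_e|}{i}\gamma^{2i}\Big)^{1/2}.$$

Now average over the sequence $(e_t)$. We have $\mathbf E\binom{|\mathcal T_e|}i\le(T_0/m)^i/i!$ and $\gamma^2T_0/m\le N^{-2}$. By Jensen's inequality, the averaged distance is at most

$$\Big(\sum_{i>J}\frac{N^{-2i}}{i!}\Big)^{1/2}\le N^{-J-1}.$$

Summing over the $m=N^J$ copies gives $1/N$. The costs are functions of $a$ and $(e_t,P_t,\sigma_t)_{t\le T_0}$, so the same bound holds for them. □
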